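\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\bs}{\boldsymbol}

\title{Which Risk Measures Are Average Risks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which functionals of the cost arise as the average risk of a Markov chain whose one-step risk measures are drawn from a given family. Neither convexity, homogeneity nor law invariance is assumed. A risk measure arises if and only if it violates no Jensen-type inequality by more than the family does. Criteria of the same kind hold when the expected average cost is also prescribed, and for the optimal average risk of Markov control processes. For nonlinear convex families the answer depends on a single number. For homogeneous families there are only countably many answers, ordered like a part of Post's lattice of Boolean functions. In particular, probability weighting as in Tversky and Kahneman produces exactly the homogeneous risk measures with $\psi(c)+\psi(-c)\le 0$. All of them occur even if the outcomes follow a prescribed finite irreducible Markov chain outside a set of times of density zero.
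\end{abstract}

\section{Introduction}

A \emph{Markov control process} (MCP) becomes risk-sensitive when the conditional expectation in its dynamic programming recursion is replaced by a nonlinear evaluation. The classical choice is the entropic map \cite{HM}. Ruszczy\'nski \cite{Rus} admitted coherent risk measures. Shen, Stannat and Obermayer \cite{SSO} admitted every monotone and translation invariant \emph{risk map} $\mathcal R$, in order to bring the subjective probabilities and mixed risk preferences of behavioral economics into infinite-horizon problems. Their long-run objective is the \emph{average risk}, which for a Markov chain reads, when the limit exists,
\begin{equation}\label{eq:intro}
 \psi(c)=\lim_{T\to\infty}\frac1T\Big(c(X_0)+\mathcal R_{X_0}\big[c(X_1)+\dots+\mathcal R_{X_{T-2}}[c(X_{T-1})]\dots\big]\Big).
\end{equation}

Much is known about the solvability of the associated optimality equation and about algorithms for it (see e.g.\ \cite{SSO,SOS,AGH,WD}). Less is known about the preferences that the criterion expresses. Convexity and coherence pass from the one-step maps to their compositions, whereas dependence on the terminal law alone is essentially confined to the entropic case \cite{KS,BPS}. Nested and static coherent risk measures on a fixed tree are compared in \cite{IPS}, and gradual resolution of a lottery can change its value drastically \cite{Dil}. The closest result that we know comes from thermodynamic formalism, where Kucherenko and Quas \cite{KQ} realize a large class of convex functions as pressure functions, the counterparts of entropic average risks. To our knowledge, the range of \eqref{eq:intro} has not been determined for general risk maps, nor for the behavioral ones that motivated \cite{SSO}.

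We determine this range. Suppose that each state displays an \emph{outcome} and that the cost $c$ is a function of the outcome. The rest of the state is information that the agent holds about the future. Fix a family $\G$ of one-step risk measures and let the chain vary. For a risk measure $\psi$ and real weights $\mu_1,\dots,\mu_m$, define the \emph{Jensen defect}
\[
 D_\psi(\mu):=\sup\Big\{\sum_j\mu_j\psi(v_j)\ \Big|\ \sum_j\mu_jv_j\le0\Big\},
\]
and let $D_\G(\mu)$ be the supremum of the defects in $\G$. Our main result, Theorem \ref{th:main}, states that
\begin{equation}\label{eq:criterion}
 \psi\text{ is the average risk of a $\G$-chain}\quad\Longleftrightarrow\quad D_\psi(\mu)\le D_\G(\mu)\text{ for all }\mu .
\end{equation}
The realization is exact on a countable state space, and arbitrarily accurate on finite irreducible chains. We also characterize the possible pairs of average risk and expected average cost, and the possible \emph{optimal} average risks of MCPs.

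The criterion can be evaluated for the examples of \cite{SSO}. (i) A nonlinear convex family is described in the long run by one number, its distance from its uppermodule. (ii) A homogeneous family produces one class from an explicit countable list. Besides sub- and superadditivity, all that survives is the number of bets needed to make a Dutch book against the agent. (iii) An agent who is entropic and risk-averse at some states, and entropic and risk-seeking at others, can have any long-run preference at all.

The necessity of \eqref{eq:criterion} is an induction. For sufficiency we build a chain whose state is the vector of the values of several bias functions, and we steer this vector so that it stays bounded. The use of continuation values as states is due to Abreu, Pearce and Stacchetti \cite{APS}. The reduction to half-spaces is borrowed from Blackwell's approachability theorem \cite{Bla} and from the description of limit equilibrium payoffs by Fudenberg and Levine \cite{FL}.

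Section \ref{sec:pre} fixes the setting. In Section \ref{sec:wc} we prove \eqref{eq:criterion} and show that the outcome process can be prescribed outside a set of times of density zero. Section \ref{sec:app} treats convex, homogeneous and mixed preferences and lists examples. Control is added in Section \ref{sec:opt}, and Section \ref{sec:pt} works out the case of prospect theory.

\section{Preliminaries}\label{sec:pre}
Throughout, $\Omega$ is a nonempty set of outcomes and $\mathscr L$ is a vector space of real functions on $\Omega$ that contains the constants. Its elements are the \emph{costs}, which may be unbounded. For numbers $\mu_j$ and functions or numbers $v_j$ we write $\mu\cdot v:=\sum_j\mu_jv_j$.

\subsection{Markov Control Processes}
A \emph{lottery} is a probability vector $q=(q_1,\dots,q_n)$ with positive entries. We write $q(u):=\sum_iq_iu_i$ for $u\in\R^n$. The MCPs that we construct have a countable state space $\mathbf X$ and finite action sets $\mathbf A(x)$. Each pair $(x,a)$ carries an outcome $\omega(x,a)\in\Omega$, a lottery $q$, and successors $y_1,\dots,y_n\in\mathbf X$, so that the transition kernel is
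\[
 Q_{x,a}(v):=q(v(y_1),\dots,v(y_n)).
\]
Successors may coincide, so every lottery can describe a sure transition. A cost $c$ is charged as $c(x,a):=c(\omega(x,a))$. For a Markov policy $\bs\pi=[\pi_0,\pi_1,\dots]$, possibly randomized, $S_T(x,\bs\pi;c)$ denotes the expected cost of the first $T$ stages.

\subsection{Risk Measures}
\begin{definition}
A \textbf{risk measure} is a map $\psi:\mathscr L\to\R$ such that $\psi(0)=0$, $\psi(u)\le\psi(v)$ for $u\le v$, and $\psi(v+t)=\psi(v)+t$ for $t\in\R$. It is \textbf{homogeneous} if $\psi(tv)=t\psi(v)$ for $t>0$, and \textbf{coherent} if it is also convex. A linear risk measure is called a \textbf{mean}.
\end{definition}

Every risk measure is nonexpansive, that is, $|\psi(u)-\psi(v)|\le\sup|u-v|$. We put $\psi^*(v):=-\psi(-v)$ and $\psi_a(v):=a\psi(v/a)$ for $a>0$.

\begin{definition}
A \textbf{risk attitude} is a nonempty set $\G$ of pairs $(\nu,q)$, where $q$ is a lottery of some length $n$ and $\nu$ is a risk measure on $\R^n$. A \textbf{$\G$-process} is an MCP in which each $(x,a)$ carries a pair $(\nu,q)\in\G$, with $q$ its lottery. Its risk map is
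\[
 \mathcal R_{x,a}(v):=\nu(v(y_1),\dots,v(y_n)).
\]
A \textbf{$\G$-chain} is a $\G$-process with one action at each state.
\end{definition}

For instance, a law-invariant risk measure defines an attitude with one pair for every lottery. State-dependent preferences correspond to unions of attitudes. As in \cite{SSO}, we set
\[
 \mathcal F^\pi(v)(x):=\sum_a\pi(a|x)\big(c(x,a)+\mathcal R_{x,a}(v)\big),
\]
and the $T$-stage risk is $J_T(\cdot,\bs\pi;c):=\mathcal F^{\pi_0}\cdots\mathcal F^{\pi_{T-1}}(0)$. For chains we omit $a$ and $\bs\pi$.

\begin{definition}
A risk measure $\psi$ on $\mathscr L$ is \textbf{attainable} by $\G$ if for each countable set $\mathscr C\subset\mathscr L$ there are a $\G$-chain and a state $x_0$ with
\[
 J_T(x_0;c)/T\to\psi(c)\qquad\text{for all }c\in\mathscr C .
\]
For a mean $P$, the pair $(\psi,P)$ is attainable if one can require in addition that $S_T(x_0;c)/T\to P(c)$.
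\end{definition}

{\em Remark.} The maps $J_T/T$ and $S_T/T$ are nonexpansive in $c$. Hence one chain serves all costs at once whenever $\mathscr L$ is separable in the uniform norm. This covers finite $\Omega$ and continuous costs on a compact metric space.

\section{Risk Maps without Control}\label{sec:wc}

\subsection{Jensen Defects}
\begin{definition}
For a risk measure $\psi$, a mean $P$ and $\mu\in\R^m$, $m\ge1$, the \textbf{Jensen defect} and the \textbf{excess} are
\begin{align*}
 D_\psi(\mu)&:=\sup\Big\{\sum_j\mu_j\psi(v_j)\ \Big|\ v_j\in\mathscr L,\ \mu\cdot v\le0\Big\},\\
 E_{\psi,P}(\mu)&:=\sup\Big\{\sum_j\mu_j\big(\psi(v_j)-P(v_j)\big)\ \Big|\ v_j\in\mathscr L\Big\}.
\end{align*}
Both lie in $[0,\infty]$. We put $D_\G:=\sup_{(\nu,q)\in\G}D_\nu$ and $E_\G:=\sup_{(\nu,q)\in\G}E_{\nu,q}$.
\end{definition}

For example, $\psi$ is convex if and only if $D_\psi(1,-t,t-1)=0$ for all $t\in[0,1]$. Inequalities such as $D_\psi\le D_\G$ are meant for all $m$ and all $\mu\in\R^m$.

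\begin{proposition}\label{prop:basic}
Let $\psi$ be a risk measure.
\begin{enumerate}
\item[(i)] $\sum_j\mu_j\psi(v_j)\le\sup(\mu\cdot v)+D_\psi(\mu)$ for all $v_j\in\mathscr L$.
\item[(ii)] Permuting the entries of $\mu$ or deleting zeros does not change $D_\psi(\mu)$, and deleting other entries does not increase it.
\item[(iii)] $D_\psi(s,-st)=\sup_vs\big(\psi(tv)-t\psi(v)\big)$ for $s\ne0$ and $t\in\R$. In particular, $D_\psi(s)=D_\psi(s,-s)=0$, and $D_\psi(a,-b)=\sup_w(\psi_a(w)-\psi_b(w))$ for $a,b>0$.
\item[(iv)] $D_{\psi^*}(\mu)=D_\psi(-\mu)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (i) we may assume that $s:=\sup(\mu\cdot v)$ is finite and that some $\mu_j\neq0$. Then subtract $s/\mu_j$ from $v_j$. For (ii), take $v_j=0$ at the deleted entries. In (iii), the constraint $s(v_1-tv_2)\le0$ gives $s\psi(v_1)\le s\psi(tv_2)$, with equality for $v_1=tv_2$. For (iv), replace each $v_j$ by $-v_j$.
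\end{proof}

\begin{proposition}\label{prop:nec}
For every $\G$-process, state $x$, Markov policy $\bs\pi$, costs $c_1,\dots,c_m$ and $T\ge1$,
\begin{align}
 \sum_j\mu_jJ_T(x,\bs\pi;c_j)&\le T\,D_\G(\mu)\qquad\text{if }\mu\cdot c\le0,\label{eq:nec1}\\
 \sum_j\mu_j(J_T-S_T)(x,\bs\pi;c_j)&\le T\,E_\G(\mu).\label{eq:nec2}
\end{align}
\end{proposition}
\begin{proof}
In each inequality we may assume that the right-hand side is finite, and use induction from $T=0$. Let $v_j$ and $u_j$ be the $T$-stage risk and expected cost of $c_j$ under $[\pi_1,\pi_2,\dots]$, as functions of the state. If $\mu\cdot c\le0$, Proposition \ref{prop:basic}(i) gives
\[
 \sum_j\mu_j\big(c_j(x,a)+\mathcal R_{x,a}(v_j)\big)\le\sup(\mu\cdot v)+D_\G(\mu)\le(T+1)D_\G(\mu).
\]
For arbitrary costs,
\[
 \sum_j\mu_j\big(\mathcal R_{x,a}(v_j)-Q_{x,a}(u_j)\big)\le E_\G(\mu)+Q_{x,a}\big(\mu\cdot(v-u)\big)\le(T+1)E_\G(\mu).
\]
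Averaging with $\pi_0(\cdot|x)$ completes the step.
\end{proof}

{\em Remark.} This proof applies equally to the MCPs on Borel spaces of \cite{SSO}, with the defects and excesses of the maps $\mathcal R_{x,a}$ on the right. For a law-invariant risk measure on bounded functions these are bounded by $D_\G$ and $E_\G$, since bounded measurable functions are uniform limits of simple ones. In that case, by Theorem \ref{th:main} below, Borel spaces and randomized policies yield no limits $\lim J_T/T$ beyond those of countable chains.

\subsection{Poisson Equation}
In \cite{SSO} the chain is given and the Poisson equation $c+\mathcal R(h)=\rho+h$ is solved for $(\rho,h)$. Here the constants $\rho$ are given, for several costs at once, and we look for the chain. Let $(c_j)$ and $(f_l)$ be countable families of real functions on $\Omega$, the second of which may be empty. Let $\rho_j$ and $\theta_l$ be real numbers, the intended average risks of the $c_j$ and expected averages of the $f_l$.

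\begin{assumption}\label{as:target}
For all finitely supported $\mu$ and $\sigma$,
\[
 \mu\cdot\rho+\sigma\cdot\theta\le\sup_\Omega(\mu\cdot c+\sigma\cdot f)+
 \begin{cases}D_\G(\mu)&\text{if }\sigma=0,\\ E_\G(\mu)&\text{if }\sigma\ne0.\end{cases}
\]
\end{assumption}

\begin{theorem}\label{th:pe}
Suppose that both families are finite and that Assumption \ref{as:target} holds. For each $\epsilon>0$ there are a finite irreducible $\G$-chain and functions $h_j$, $h'_l$ on its state space such that, for all $j$ and $l$,
\begin{equation}\label{eq:pe}
 |c_j+\mathcal R(h_j)-\rho_j-h_j|\le\epsilon,\qquad|f_l+Q(h'_l)-\theta_l-h'_l|\le\epsilon .
\end{equation}
\end{theorem}
\begin{proof}
Put $z(\omega):=((c_j(\omega))_j,(f_l(\omega))_l)$ and $\zeta:=(\rho,\theta)$. These are vectors in a Euclidean space $\R^N$ with norm $|\cdot|$. For $(\nu,q)\in\G$ and $d^1,\dots,d^n\in\R^N$, let $G(d^1,\dots,d^n)\in\R^N$ be obtained by applying $\nu$ in each $j$-coordinate and $q$ in each $l$-coordinate. The map $G$ is nonexpansive in the maximum norm, and
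\begin{equation}\label{eq:equiv}
 G(x+d^1,\dots,x+d^n)=x+G(d^1,\dots,d^n),\qquad x\in\R^N .
\end{equation}
Let $\delta:=\epsilon/2$. A \emph{move} consists of $\omega\in\Omega$, $(\nu,q)\in\G$ and vectors $s^1,\dots,s^n\in\R^N$ with
\begin{equation}\label{eq:move}
 \|z(\omega)+G(s^1,\dots,s^n)-\zeta\|_\infty\le\delta .
\end{equation}

We first show that for each unit vector $e=(\mu,\sigma)$ there is a move with $e\cdot s^i<0$ for all $i$. Consider $(\nu,q)\in\G$ and tuples $d=(d^1,\dots,d^n)$ with $e\cdot d^i\le0$ for all $i$. Let $u_j,w_l\in\R^n$ be the coordinates of the tuple. If $\sigma=0$, the supremum of $e\cdot G(d)$ over these choices is $D_\G(\mu)$ by definition. If $\sigma\ne0$, then for arbitrary $u_j$ we can choose the $w_l$ with $\sigma\cdot w=-\mu\cdot u$. This gives $e\cdot d^i=0$ and
\[
 e\cdot G(d)=\sum_j\mu_j\big(\nu(u_j)-q(u_j)\big),
\]
so the supremum is at least $E_\G(\mu)$. In both cases Assumption \ref{as:target} provides $\omega$, $(\nu,q)$ and $d$ with
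\[
 e\cdot d^i\le0\quad\text{for all }i,\qquad e\cdot\zeta<e\cdot z(\omega)+e\cdot G(d)+\delta .
\]
Set $s^i:=d^i-G(d)+\zeta-z(\omega)-\delta e$. Then $e\cdot s^i<0$, and \eqref{eq:equiv} gives $z(\omega)+G(s)-\zeta=-\delta e$. This is the required move.

A move that works for $e$ works in a neighborhood of $e$. By compactness of the sphere, there are finitely many moves and a number $\eta>0$ such that, for every unit vector $e$, one of them satisfies $e\cdot s^i\le-\eta$ for all $i$. Let $M>0$ bound $|s^i|$ for these moves, and put $H:=M+M^2/(2\eta)$. To a point $x$ with $|x|\ge M^2/(2\eta)$ assign such a move for $e=x/|x|$. Then
\[
 |x+s^i|^2\le|x|^2-2\eta|x|+M^2\le|x|^2 .
\]
To every other point assign any of the finitely many moves. In both cases $|x|\le H$ implies $|x+s^i|\le H$.

Let $\mathbf X:=\{x\in\delta\mathbb Z^N\mid|x|\le H\}$. Give $x$ the outcome and the pair $(\nu,q)$ of its move. Let its successor $y_i$ be obtained from $x+s^i$ by rounding each coordinate towards zero to a multiple of $\delta$. Then $y_i\in\mathbf X$, and by \eqref{eq:equiv}, \eqref{eq:move} and nonexpansiveness,
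\[
 \|z(\omega(x))+G(y_1,\dots,y_n)-\zeta-x\|_\infty\le2\delta .
\]
This is \eqref{eq:pe}, with $h_j$ and $h'_l$ the coordinate functions of $x$. Finally, restrict the chain to a closed communicating class. Since lotteries have positive entries, the class contains all successors of its states, so \eqref{eq:pe} is preserved.
\end{proof}

\begin{lemma}\label{lm:ver}
Suppose that a $\G$-chain starts at $x_0$, and that
\[
 |c+\mathcal R(h)-\rho-h|\le\epsilon_t,\qquad|h|\le b_t
\]
at all states that it can occupy at time $t$. Then $|J_T(x_0;c)-T\rho|\le b_0+b_T+\sum_{t<T}\epsilon_t$. The same holds with $Q$ and $S_T$ in place of $\mathcal R$ and $J_T$.
\end{lemma}
\begin{proof}
By nonexpansiveness, translation invariance and backward induction on $t$, we have $|J_{T-t}-h-(T-t)\rho|\le b_T+\sum_{s=t}^{T-1}\epsilon_s$ at the states that can be occupied at time $t$. Take $t=0$.
\end{proof}

\begin{lemma}\label{lm:exact}
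Under Assumption \ref{as:target} there are a $\G$-chain $(X_t)$ and an initial state $x_0$ such that, for all $j$ and $l$,
\[
 \frac{J_T(x_0;c_j)}T\to\rho_j,\qquad\frac{S_T(x_0;f_l)}T\to\theta_l,\qquad\frac1T\sum_{t<T}f_l(X_t)\to\theta_l\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
Apply Theorem \ref{th:pe} with $\epsilon=1/k$ to the first $k$ members of each family (all of them, if there are fewer). This gives a chain on a finite set $\mathbf X_k$, and functions bounded by some $H_k\ge1$. Choose integers $0=t_1<t_2<\cdots$ with $t_k\ge k(H_1+\dots+H_k)^4$ for $k\ge2$. The new chain has the states $(t,x)$ with $t_k\le t<t_{k+1}$ and $x\in\mathbf X_k$. It follows the $k$-th chain during this phase, except that at time $t_{k+1}-1$ it moves surely to a fixed state of $\mathbf X_{k+1}$.

Fix $j$. Let $h(t,\cdot)$ be the function $h_j$ of the current phase, or $0$ in the finitely many phases that do not treat $c_j$. Lemma \ref{lm:ver} applies with $b_t=O(t^{1/4})$ and finite $\epsilon_t$. For large $k$ we can take $\epsilon_t=1/k$ in phase $k$, with the additional term $H_k+H_{k+1}$ at its last time. For $t_k\le T<t_{k+1}$, the additional terms before time $T$ sum to at most $2(H_1+\dots+H_k)\le2T/k$. Hence $\sum_{t<T}\epsilon_t=o(T)$, which proves the first limit. The second follows in the same way, with the function $h'$ built from the $h'_l$.

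Finally, $\sum_{t<T}(f_l(X_t)-\theta_l)$ differs by $o(T)$ from the martingale $\sum_{t<T}(h'(X_{t+1})-Q_{X_t}(h'))$. Its increments are $O(t^{1/4})$, so it is $o(T)$ a.s.\ by the strong law for martingales.
\end{proof}

\subsection{Average Risk}
\begin{theorem}\label{th:main}
Let $\G$ be any risk attitude, $\psi$ a risk measure and $P$ a mean on $\mathscr L$.
\begin{enumerate}
\item[(i)] $\psi$ is attainable by $\G$ if and only if $D_\psi\le D_\G$.
\item[(ii)] $(\psi,P)$ is attainable by $\G$ if and only if $D_\psi\le D_\G$ and $E_{\psi,P}\le E_\G$.
\item[(iii)] $\psi$ is attainable if and only if, for each finite set $\mathscr C$ of costs and each $\epsilon>0$, some finite irreducible $\G$-chain satisfies
\[
 \limsup_{T\to\infty}|J_T(x;c)/T-\psi(c)|\le\epsilon\qquad\text{for all states $x$ and all }c\in\mathscr C.
\]
The same holds for $(\psi,P)$, with the corresponding requirement on $S_T$ added.
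\end{enumerate}
\end{theorem}
\begin{proof}
If $\psi$ or $(\psi,P)$ is attainable, divide the inequalities of Proposition \ref{prop:nec} by $T$ and let $T\to\infty$. Taking the supremum over the costs gives the conditions in (i) and (ii). The approximation property in (iii) implies them as well, on letting $\epsilon\to0$ afterwards.

Conversely, let $\mathscr C=\{c_j\}$ and $\rho_j:=\psi(c_j)$. If $D_\psi\le D_\G$, Proposition \ref{prop:basic}(i) gives the case $\sigma=0$ of Assumption \ref{as:target}. This is all that is needed when $P$ is not prescribed and $(f_l)$ is empty. Otherwise put $f_l:=c_l$ and $\theta_l:=P(c_l)$. Then
\[
 \mu\cdot\rho+\sigma\cdot\theta\le P(\mu\cdot c+\sigma\cdot f)+E_{\psi,P}(\mu)\le\sup_\Omega(\mu\cdot c+\sigma\cdot f)+E_\G(\mu).
\]
Now Lemma \ref{lm:exact} gives attainability, and Theorem \ref{th:pe} with Lemma \ref{lm:ver} gives the approximation property.
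\end{proof}

In particular, each member of an attitude is attainable by that attitude. This gives a complete comparison of attitudes.

\begin{corollary}
Every risk measure attainable by $\G'$ is attainable by $\G$ if and only if $D_{\G'}\le D_\G$.
\end{corollary}

{\em Remark.} If $\Omega$ is finite, a finite net of costs shows that the approximation in (iii) can be made uniform on any bounded set of costs. The chain depends on $\psi$ and $\epsilon$, and we make no claim about its minimal size.

\subsection{Prescribed Outcome Processes}
One might suspect that unusual average risks require unusual outcome sequences. The next theorem shows that rare interruptions and advance information are enough.

\begin{theorem}\label{th:process}
Let $Y=(Y_1,Y_2,\dots)$ be an irreducible Markov chain on a finite set $\Omega$, with stationary law $P$, and let $\mathscr L=\R^\Omega$. Suppose that $\G$ contains a pair for every lottery and that $(\psi,P)$ is attainable. Then there are a $\G$-chain with $J_T(x_0;c)/T\to\psi(c)$ for all $c$ and a set $B$ of its states such that
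\begin{enumerate}
\item[(i)] almost surely, the times of the visits to $B$ have density one, and
\item[(ii)] the outcomes at the successive visits to $B$ have exactly the law of $Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Add an outcome $*$ to $\Omega$ and extend each cost by $c(*):=P(c)$. Take a dense sequence $(c_j)$ in $\R^\Omega$, the targets $\rho_j=\psi(c_j)$, and the single function $f=\mathbf 1_{\{*\}}$ with $\theta=1$. Assumption \ref{as:target} holds for $\sigma=0$ as before. For $\sigma\ne0$ it follows from $E_{\psi,P}\le E_\G$, on bounding the supremum from below by the value at $*$. Lemma \ref{lm:exact} gives a chain $X'$ that has average risk $\psi(c)$ for every extended cost and shows $*$ at a set of times of density one. We replace the symbols $*$ by the successive letters of a random tape.

The \emph{discrepancy} of a word of length $n$ is the $\ell^1$-distance between its vector of letter counts and $nP$. There is an infinite word whose prefixes have discrepancy at most $C:=2|\Omega|$: always append a letter whose count does not exceed its share, so that no count ever exceeds its share by more than one. Cut $Y$ into blocks of lengths $1,2,3,\dots$, and call block $k$ \emph{bad} if its discrepancy exceeds $k^{3/4}$. Piece $k$ of the tape is block $k$, followed, if the block is bad, by the first $k^2$ letters of the infinite word.

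The discrepancy of piece $k$ is at most $(2+C)k^{-1/4}$ times its length. Each of its prefixes has discrepancy at most $2k+C$, and at least $k(k-1)/2$ letters precede it. Hence the first $n$ letters of the tape have discrepancy $o(n)$, uniformly over all possible tapes. Moreover, by the Poisson equation for $Y$, each centered letter count in a block is a martingale with bounded increments, up to a bounded term. By Azuma's inequality, block $k$ is bad with probability $O(e^{-\beta\sqrt k})$ for some $\beta>0$. So almost surely only finitely many blocks are bad.

The new chain runs $X'$ and stores the tape drawn so far, together with a reading position. Before stage number $k(k-1)/2+1$ of $X'$ it spends one extra stage, with an arbitrary outcome, on drawing piece $k$ from its conditional law given the earlier pieces. This is a finite lottery, for which $\G$ has a pair. Enough letters are then always available. Let $B$ be the set of states at which a letter of $Y$ is read. Then (i) and (ii) hold.

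By translation invariance, $J_T$ is a risk measure of the total cost along the paths of length $T$. Replace the cost of each letter read by $P(c)$, and the cost of each extra stage by $0$. This changes the total by $o(T)$, uniformly over all paths. After the change the totals do not depend on the tape, so the drawing stages have no effect, and we obtain the risk of $T-O(\sqrt T)$ stages of $X'$. Hence $J_T(x_0;c)/T\to\psi(c)$.
\end{proof}

\section{Applying the Criterion to Risk Preferences}\label{sec:app}
We call $\G$ convex or homogeneous if all its risk measures are.

\subsection{Convex Preferences}
For a convex risk measure $\psi$ put
\[
 \overline\psi(v):=\lim_{s\to\infty}\frac{\psi(sv)}s,\qquad\kappa(\psi):=\sup_v\big(\overline\psi(v)-\psi(v)\big)\in[0,\infty].
\]
The limit is increasing, and $\overline\psi$ is the \emph{uppermodule} of \cite{SSO}. Thus $\kappa(\psi)=0$ exactly when $\psi$ is coherent. Let $\kappa(\G):=\sup_{(\nu,q)\in\G}\kappa(\nu)$.

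\begin{theorem}\label{th:convex}
Let $\G$ be convex, with at least one nonlinear member. Then $\psi$ is attainable if and only if it is convex and $\kappa(\psi)\le\kappa(\G)$. If moreover $\nu\ge q$ for all $(\nu,q)\in\G$, the only further condition on a pair $(\psi,P)$ is $\psi\ge P$.
\end{theorem}
\begin{proof}
We compute the defects of a convex risk measure $\psi$. If $\mu$ has no positive entry, Jensen's inequality gives $D_\psi(\mu)=0$. Suppose that $\mu$ has exactly one positive entry $a$ and that its negative entries sum to $-b$. We claim that
\begin{equation}\label{eq:kappa}
 D_\psi(\mu)=(b-a)_+\,\kappa(\psi),\qquad\text{with }0\cdot\infty:=0 .
\end{equation}
For $b=0$ this is Proposition \ref{prop:basic}(iii). For $b>0$, Jensen's inequality allows us to merge the negative entries, so $D_\psi(\mu)=\sup_w(\psi_a(w)-\psi_b(w))$. The function $t\mapsto\psi_t(w)$ is convex and nonincreasing, with limit $\overline\psi(w)$ as $t\downarrow0$. This settles the case $b\le a$. For $b>a$ it gives
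\[
 \frac{\psi_a(w)-\psi_b(w)}{b-a}\le\frac{\overline\psi(w)-\psi_a(w)}a\le\kappa(\psi).
\]
For the reverse inequality, note that $\psi_{ta}(w)-\psi_{tb}(w)\le tD_\psi(\mu)$ for $t>0$. Summing over $t=(a/b)^i$, $i\ge0$, yields $\overline\psi(w)-\psi_b(w)\le bD_\psi(\mu)/(b-a)$. The supremum of the left-hand side is $b\kappa(\psi)$, and \eqref{eq:kappa} follows.

Next let $\mu$ have two positive entries $a,a'$, and let $\nu$ be a nonlinear member of $\G$. A convex odd function is linear, so $\nu(v)+\nu(-v)>0$ for some $v$. For all $s\ge\max(a,a')$,
\[
 D_\G(\mu)\ge\nu_a(sv)+\nu_{a'}(-sv)\ge s\big(\nu(v)+\nu(-v)\big).
\]
Hence $D_\G(\mu)=\infty$. By \eqref{eq:kappa}, $D_\G(1,-t,t-1)=0$ for $t\in[0,1]$, so an attainable $\psi$ is convex. For convex $\psi$, the computations above show that $D_\psi\le D_\G$ is equivalent to $\kappa(\psi)\le\kappa(\G)$.

Finally, suppose that $\nu\ge q$ throughout. Then $E_\G(\mu)=0$ for $\mu\le0$. A nonlinear member has $\nu(v)>q(v)$ for some $v$, and $\nu(sv)-q(sv)\to\infty$ by convexity. So $E_\G(\mu)=\infty$ for all other $\mu$, and $E_{\psi,P}\le E_\G$ means $\psi\ge P$.
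\end{proof}

Concave attitudes are handled by passing to $\nu^*$ and $\psi^*$.

\subsection{Homogeneous Preferences}
Consider the following classes of homogeneous risk measures:
\begin{itemize}
\item $\mathsf H$, all of them; $\mathsf C$, the coherent ones; $\mathsf L$, the linear ones;
\item $\mathsf O$, the odd ones, for which $\psi(-v)=-\psi(v)$;
\item $\mathsf S_k$, $k\ge2$, those for which $v_1+\dots+v_k\ge0$ implies $\psi(v_1)+\dots+\psi(v_k)\ge0$;
\item $\mathsf S_\infty:=\bigcap_k\mathsf S_k$;
\item the images $\mathsf C^*$, $\mathsf S_k^*$, $\mathsf S_\infty^*$ of $\mathsf C$, $\mathsf S_k$, $\mathsf S_\infty$ under $\psi\mapsto\psi^*$.
\end{itemize}
An agent in $\mathsf S_k$ is safe from Dutch books of $k$ bets: if she accepts $k$ costs separately, their sum is not bounded below by a positive constant. Conditions of this kind are familiar as avoiding sure loss \cite{Wal} and from regulatory arbitrage \cite{Wan}. The inclusions are
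\[
 \mathsf L\subset\mathsf C\subset\mathsf S_\infty\subset\dots\subset\mathsf S_3\subset\mathsf S_2\subset\mathsf H,\qquad\mathsf L\subset\mathsf O\subset\mathsf S_2,
\]
together with their images under $*$.

\begin{theorem}\label{th:post}
Let $\G$ be homogeneous. The list above has a smallest class that contains all risk measures of $\G$, and the attainable risk measures are exactly the members of this class. A pair $(\psi,P)$ is subject to just two further conditions: $\psi\ge P$ if $\nu\ge q$ throughout $\G$, and $\psi\le P$ if $\nu\le q$ throughout $\G$. The classes in the list are distinct, and all of them occur.
\end{theorem}
\begin{proof}
We have $D_\G(a,-b)=0$ for all $a,b>0$, so an attainable $\psi$ is homogeneous by Proposition \ref{prop:basic}(iii). Let $\mu$ have $k$ negative and $l$ positive entries. For homogeneous $\psi$ we can absorb $|\mu_j|$ into $v_j$. Hence $D_\psi(\mu)$ is $0$ or $\infty$, and it is $0$ if and only if
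\begin{equation}\label{eq:kl}
 u_1+\dots+u_l\le v_1+\dots+v_k\quad\Longrightarrow\quad\sum_i\psi(u_i)\le\sum_j\psi(v_j).
\end{equation}
For $k,l\le1$ this always holds. For $k\ge2$ it defines $\mathsf S_k$ if $l=0$, and $\mathsf C$ if $l=1$. For $l\ge2$ it defines $\mathsf S^*_l$ if $k=0$, and $\mathsf C^*$ if $k=1$. For $k,l\ge2$ it defines $\mathsf L$. By Theorem \ref{th:main}, the attainable risk measures form the intersection of those of these classes that contain the risk measures of $\G$.

The list is closed under intersections. Indeed, $\mathsf S_2\cap\mathsf S_2^*=\mathsf O$. If $\psi\in\mathsf S_3\cap\mathsf S_2^*$, then $\psi$ is odd and $\psi(u)+\psi(v)+\psi(-u-v)\ge0$, so $\psi$ is subadditive and odd, hence linear. Likewise $\mathsf S_3^*\cap\mathsf S_2=\mathsf L$. Together with the inclusions, this covers all intersections and proves the first assertion.

By homogeneity, $\sup(\nu-q)$ and $\sup(q-\nu)$ are $0$ or $\infty$. So $E_\G(\mu)=\infty$ if $\mu$ has a positive entry and some $\nu\not\le q$, or a negative entry and some $\nu\not\ge q$, and $E_\G(\mu)=0$ otherwise. This gives the second assertion.

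For the last assertion we give generators. The expectation gives $\mathsf L$, $\max(v_1,v_2)$ gives $\mathsf C$, the median of three numbers gives $\mathsf O$, and $\max$ together with $\min$ gives $\mathsf H$. The function $\max(v_1,\min(v_2,v_3))$ dominates $v_1$ and is not subadditive, so it gives $\mathsf S_\infty$. Let $\nu$ be the second largest of $k+1$ numbers. A vector $v$ exceeds $\nu(v)$ in at most one coordinate. So any $k$ vectors have a common coordinate at which each is at most its value under $\nu$, and therefore $\nu\in\mathsf S_k$. The $k+1$ vectors $\mathbf 1_{\{i\}}-1/(k+1)$ show that $\nu\notin\mathsf S_{k+1}$. Thus $\nu$ and $\max$ together give $\mathsf S_k$. The starred classes follow by symmetry.
\end{proof}

{\em Remark.} The nonlinear generators above are monotone Boolean functions, extended to real arguments by reading ``or'' as $\max$ and ``and'' as $\min$. The inclusion diagram is that of the composition-closed classes of nonconstant monotone Boolean functions found by Post \cite{Pos}. In the long run, every homogeneous attitude therefore has the same range as a set of voting rules.

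\subsection{Mixed Preferences}
\begin{theorem}\label{th:univ}
The following are equivalent.
\begin{enumerate}
\item[(i)] Every pair $(\psi,P)$, on every $\mathscr L$, is attainable by $\G$.
\item[(ii)] Every risk measure on $\R^2$ is attainable by $\G$.
\item[(iii)] For each real $t\ne0,1$, the numbers $\nu(tv)-t\nu(v)$, with $(\nu,q)\in\G$ and $v$ arbitrary, are unbounded above and below.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{prop:basic}(iii), condition (iii) says that $D_\G(s,-st)=\infty$ for $s\ne0$ and $t\ne0,1$. Suppose that it holds. After deleting zeros, a nonzero $\mu$ either has the form $(s)$ or $(s,-s)$, where all defects vanish, or has two entries with nonzero sum, and then $D_\G(\mu)=\infty$. Taking $t=-1$ in (iii) shows that $\nu-q$ is unbounded above and below on $\G$, so $E_\G(\mu)=\infty$ for $\mu\neq0$. Theorem \ref{th:main} gives (i), which implies (ii).

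Assume (ii), and let $\psi(v)=\lambda^{-1}\log\frac12(e^{\lambda v_1}+e^{\lambda v_2})$ with $\lambda\ne0$. For $v_1\ne v_2$ and $t\ne0,1$ we have $\psi(tv)-t\psi(v)\ne0$, since $\psi(v)$ is strictly increasing in $\lambda$. Replacing $(\lambda,v)$ by $(\lambda/r,rv)$ multiplies this number by an arbitrary $r\ne0$. As $D_\psi\le D_\G$ for every $\lambda$, (iii) follows.
\end{proof}

\subsection{Examples}
Unless stated otherwise, the attitudes below contain all lotteries.

\paragraph{Classical MCPs} If $\nu=q$ throughout, the attainable pairs are $(P,P)$.

\paragraph{Entropic map} Let $\nu(v)=\lambda^{-1}\log q(e^{\lambda v})$ with a fixed $\lambda>0$. Then $\overline\nu=\max$ and $\kappa(\nu)=\lambda^{-1}\log(1/\min_iq_i)$. Hence the attainable pairs are all $(\psi,P)$ with $\psi$ convex and $\psi\ge P$, whatever the value of $\lambda$. If only fair coins are allowed, the attainable $\psi$ are the convex ones with $\overline\psi-\psi\le\lambda^{-1}\log2$. This bound is the analogue of the bound on intercepts in \cite{KQ}.

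\paragraph{Mixed entropic maps} Let $\G$ contain the entropic maps with two parameters $\lambda_-<0<\lambda_+$, following the construction of mixed preferences in \cite{SSO}. By the proof of Theorem \ref{th:convex}, the parameter $\lambda_+$ gives infinite defects at $(a,a')$ and at $(a,-b)$ for $a,a'>0$ and $b>a$. By Proposition \ref{prop:basic}(iv), $\lambda_-$ gives infinite defects at their negatives. So Theorem \ref{th:univ} applies, and every pair $(\psi,P)$ is attainable.

\paragraph{Robust maps and mean-semideviation} Consider a robust map whose ambiguity sets contain $q$ and are not all singletons, or mean-semideviation with a parameter in $(0,1]$, or conditional value-at-risk at a level in $(0,1)$. Each is coherent and nonlinear, with $\nu\ge q$. All of them attain the same pairs, namely those with $\psi$ coherent and $\psi\ge P$.

\paragraph{Value-at-risk} Let $\nu(v)=\min\{t\mid q(v>t)\le s\}$, where $1/(k+1)\le s<1/k$ and $k\ge2$. Since $k$ events of probability at most $s$ cannot cover all outcomes, $\nu\in\mathsf S_k$. For the uniform lottery of length $k+1$, $\nu$ is the second largest value, and for a fair coin it is the maximum. The attainable class is therefore $\mathsf S_k$, and the level $s$ is remembered only through the integer $k$.

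\section{Optimal Risk-sensitive Control}\label{sec:opt}
For a $\G$-process let $J_T^*(x;c):=\inf_{\bs\pi}J_T(x,\bs\pi;c)$. By backward induction the infimum is attained, and $J_T^*=\mathcal F^T(0)$, where
\[
 \mathcal F(v)(x):=\min_{a\in\mathbf A(x)}\{c(x,a)+\mathcal R_{x,a}(v)\}.
\]
We call $\psi$ \emph{attainable with control} if for each countable $\mathscr C\subset\mathscr L$ there are a $\G$-process and a state $x_0$ with $J_T^*(x_0;c)/T\to\psi(c)$ on $\mathscr C$.

\begin{theorem}\label{th:control}
For any attitude $\G$ and any risk measure $\psi$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\psi$ is attainable with control.
\item[(ii)] $D_\psi(\mu)\le D_\G(\mu)$ for all $\mu$ with at most one negative entry.
\item[(iii)] $\psi$ is attainable by $\G':=\G\cup\{(\min,(\frac12,\frac12))\}$.
\end{enumerate}
In this case the process can be chosen so that, for each $c\in\mathscr C$, the optimal average risk $\inf_{\bs\pi}\limsup_TJ_T(x_0,\bs\pi;c)/T$ equals $\psi(c)$ and is attained by a stationary deterministic policy.
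\end{theorem}
\begin{proof}
Assume (i). Let $\mu_j\ge0$ for $j\ge2$ and $\mu\cdot c\le0$. Let $\bs\pi$ be optimal for $c_1$ over $T$ stages. By \eqref{eq:nec1},
\[
 \sum_j\mu_jJ^*_T(x_0;c_j)\le\sum_j\mu_jJ_T(x_0,\bs\pi;c_j)\le TD_\G(\mu),
\]
which gives (ii). Since $\min$ is homogeneous and not in $\mathsf S_2$, we have $D_{\min}(\mu)=\infty$ whenever $\mu$ has two negative entries. Thus (ii) implies $D_\psi\le D_{\G'}$, and (iii) follows from Theorem \ref{th:main}.

Assume (iii), and take the $\G'$-chain of Lemma \ref{lm:exact}. At each state that carries the added pair, offer two actions, which show the outcome of the state and lead surely to its two successors. This is a $\G$-process whose $J_T^*$ equals the $T$-stage risk of the chain, so (i) holds. For $c\in\mathscr C$, let $h$ be the function constructed in the proof of Lemma \ref{lm:exact}, and always choose a successor with the smaller value of $h$. This stationary policy leaves $\mathcal R(h)$ unchanged, so its average risk is $\psi(c)$ by Lemma \ref{lm:ver}. No policy does better, because $J_T\ge J_T^*$.
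\end{proof}

\begin{corollary}
(i) If $\G$ is homogeneous, the risk measures attainable with control form the smallest class of Theorem \ref{th:post} that contains $\min$ and the risk measures of $\G$.

(ii) If $\G$ is convex and has a nonlinear member, then $\psi$ is attainable with control if and only if $0\le\psi_a-\psi_b\le(b-a)\kappa(\G)$ for all $0<a<b$.
\end{corollary}
\begin{proof}
Part (i) is Theorem \ref{th:post} for $\G'$. In (ii), the defect $D_\G(\mu)$ is infinite if $\mu$ has two positive entries. So only the vectors $(a,-b)$ matter in Theorem \ref{th:control}(ii), and \eqref{eq:kappa} gives $D_\G(a,-b)=(b-a)_+\kappa(\G)$.
\end{proof}

{\em Remark.} In (ii) we obtain all homogeneous risk measures if $\kappa(\G)=0$, and all star-shaped ones if $\kappa(\G)=\infty$. These classes are known to be the lower envelopes of arbitrary coherent and arbitrary convex risk measures, respectively \cite{AGH2,CCMTW}. The corollary generates them from any one attitude of the respective kind.

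\section{One Example with Prospect Theory}\label{sec:pt}
For losses and a linear value function, cumulative prospect theory \cite{TK} evaluates a lottery by the Choquet integral
\[
 \nu(v)=\min v+\int_{\min v}^{\max v}g\big(q(v>t)\big)\,\mathrm dt,\qquad g(p)=\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}} .
\]
We take $\gamma=0.69$, the estimate for losses in \cite{TK}. With $x=p/(1-p)$, the derivative $g'(p)$ has the sign of $\gamma+x-(1-\gamma)x^\gamma$, which is positive because $x^\gamma\le1+x$ and $\gamma>\frac12$. Also $g'(p)\to\infty$ as $p\to0$ or $p\to1$. Hence $g'\ge g_0$ for some $g_0>0$, and $\nu$ is a homogeneous risk measure. Let $\G$ consist of these pairs for all lotteries.

\begin{proposition}
A pair $(\psi,P)$ is attainable by $\G$ if and only if $\psi$ is homogeneous and
\[
 \psi(c)+\psi(-c)\le0\qquad\text{for all }c.
\]
There is no condition on $P$. The same risk measures are attainable with control.
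\end{proposition}
\begin{proof}
For $0<p<1$ we have $g(p)+g(1-p)=(p^\gamma+(1-p)^\gamma)^{1-1/\gamma}<1$. Therefore
\[
 \nu(v)+\nu(-v)=\int_{\min v}^{\max v}\big[g(q(v>t))+g(q(v<t))-1\big]\,\mathrm dt<0
\]
for nonconstant $v$. So the attitude lies in $\mathsf S_2^*$ and not in $\mathsf O$. Next,
\[
 g(\tfrac13)=3^{1-\gamma}(1+2^\gamma)^{-1/\gamma}=0.349\ldots>\tfrac13 .
\]
For the uniform lottery of length three, the vectors $\mathbf 1_{\{i\}}-\frac13$ sum to zero and have positive risk. So the attitude does not lie in $\mathsf S_3^*$, and its class is $\mathsf S_2^*$. Since $g(\frac13)>\frac13$ and $g(\frac12)<\frac12$, Theorem \ref{th:post} imposes no condition on $P$. The last assertion holds because $\min\in\mathsf S_2^*$.
\end{proof}

For instance, let $\Omega=\{0,1\}$. By Theorem \ref{th:process}, there is a chain whose outcomes are independent fair coin tosses outside a set of times of density zero, and whose average risk is $0.9\,c(0)+0.1\,c(1)$ for every cost $c$. The agent knows the true transition probabilities, yet in the long run she acts as a risk-neutral agent who believes the coin to be biased. On the other hand, no chain and no control problem gives her a nonlinear coherent risk measure as her average risk.

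Even this restriction disappears for Prelec's weighting $g(p)=\exp(-(-\log p)^\gamma)$, $0<\gamma<1$ \cite{Pre}. Here $2g(\frac12)<1$, while $g(p)+g(1-p)>1$ for small $p$, because $1-g(1-p)\sim p^\gamma=o(g(p))$. The class is then $\mathsf H$, and every homogeneous risk measure is attainable.

These phenomena persist, to any accuracy, under the ergodicity conditions of \cite{SSO}. Return to the weighting of \cite{TK} and take a finite chain from Theorem \ref{th:pe}. Replace each $Q_x$ by $(1-\tau)Q_x+\tau U$, where $U$ is the uniform law on its states. Since $g$ is continuous, \eqref{eq:pe} remains true with $2\epsilon$ for small $\tau>0$. The new risk map satisfies
\[
 \mathcal R_x(v)-\mathcal R_x(u)\ge g_0\tau\,U(v-u)\qquad\text{for }v\ge u .
\]
This is the generalized Doeblin condition of \cite{SSO}, and the Lyapunov condition holds with the function $0$.

\end{document}
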